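# Tight Bounds on Minimal Explanations for $k$-Equivalence Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal explanation of an equality over $m$ terms is a path, so it cites at most $m-1$ hypotheses. We find the corresponding bound for entailment from the laws of a $k$-equivalence relation, introduced by Selsam and Han. For pairwise distinct terms, the worst case is exactly $m-2$ for lines and $\lfloor 4(m-4)/3\rfloor$ for circles ($m\ge7$). For every $k\ge2$ it is $\gamma_k m+O_k(1)$, where $\gamma_k=\Theta(k^{0.440\ldots})$ has a closed form in Fibonacci numbers. We also show that the existing Explain procedure is not minimal, and that proofs may need $2^k$ hypotheses over $9k$ terms when transitivity is restricted to terms known to be distinct.

## 1 Introduction

A geometry prover that derives a collinearity or a cocyclicity must often report which hypotheses it used. Selsam and Han [6] treat lines ($k=2$) and circles ($k=3$) as *$k$-equivalence relations*, and give an Explain procedure intended to return a minimal set of hypotheses. We determine how small such explanations can be made in the worst case.

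Let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers, and choose $t$ with $F_t\le k-1<F_{t+1}$. Over $m\ge k-1+F_{t+3}$ pairwise distinct terms, every entailed query has an explanation with at most

$$\gamma_k\,(m-2k+2)\quad\text{hypotheses, where}\quad \gamma_k=\frac{2^t}{F_{t+3}-k+1}.$$

For every $k\ge 2$ and infinitely many $m$, some instance needs exactly this many (Theorem 1).

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $\gamma_k$ | 1 | 4/3 | 8/5 | 16/9 | 2 | 32/15 | 16/7 | 32/13 |

Explain does not meet this bound. With the merge order illustrated in [6], it can cite $\Omega(m^{3/2})$ collinearities where nine suffice. The bound also depends on distinctness. If terms are only known to be distinct across classes of size at most $s$, where $9\le s\le m/k$, then the worst case for the rules of [6] becomes $\Theta_k(ms^{k-1})$ (Theorem 2).

None of these results uses a complexity assumption. They concern reasoning from the $k$-equivalence laws, without other geometric theorems.

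## 2 Explanations

Fix $k\ge2$. A $(k+1)$-ary relation $R$ is a *$k$-equivalence relation* [6] if it obeys three laws:

| Law | Statement |
|---|---|
| Sub-reflexivity | $R$ holds of every tuple with a repeated entry |
| Perm-invariance | $R$ is unchanged by permuting its arguments |
| $k$-transitivity | if $x_1,\dots,x_k$ are distinct, then $R(\vec x,y_1)\wedge R(\vec x,y_2)\Rightarrow R(x_2,\dots,x_k,y_1,y_2)$ |

Until Section 4.6, all terms are pairwise distinct. We may therefore regard a nontrivial *atom* as a set of $k+1$ terms. For a finite set $H$ of atoms, let $V(H)$ be the set of terms occurring in it.

**Definition 1 (Explanation).** $H$ *explains* an atom $Q$ if $H$ and the three laws entail $Q$. The explanation is *minimal* if no proper subset of $H$ explains $Q$. Let $E_k(m)$ be the largest size of a minimal explanation with at most $m$ terms.

Every entailed query over $m$ terms has an explanation of size at most $E_k(m)$. Conversely, a prover whose input is a minimal explanation must cite all of it. Thus $E_k(m)$ is the best worst-case guarantee that an explanation procedure can offer.

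**Definition 2 (Connected set).** Two sets of terms *overlap* if they share at least $k$ terms. We apply this word to a set $H$ of atoms through $V(H)$. The *connected* sets of atoms are generated by two rules: a single atom is connected, and the union of two overlapping connected sets is connected.

A shortest derivation shows that a connected set with at least two atoms is the union of two overlapping connected *proper* subsets.

## 3 Basic Properties

We first restate entailment in these terms.

**Lemma 1.** $H$ explains $Q$ if and only if $Q\subseteq V(X)$ for some connected $X\subseteq H$.

*Proof.* Write $\Phi(S)$ when $R$ holds of every $(k+1)$-subset of $S$. By the $k$-predicate laws of [6], if $S$ and $T$ overlap then $\Phi(S)$ and $\Phi(T)$ imply $\Phi(S\cup T)$. Hence a connected set $X$ entails $\Phi(V(X))$.

Conversely, different maximal connected subsets of $H$ do not overlap. Let $R$ hold of the tuples that have a repeated entry or lie in $V(X)$ for some maximal connected $X$. This satisfies $H$ and the first two laws. In the third law, if $y_1$ or $y_2$ occurs in $\vec x$, then the conclusion has a repeated entry or is a permutation of a premise. Otherwise both premises come from the same $X$. So $R$ is a model of $H$ that falsifies every atom not of the stated form. ∎

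**Definition 3 (Block).** A connected set $H$ is a *block* if $V(X)\ne V(H)$ for every connected proper subset $X$ of $H$.

**Lemma 2.** Every minimal explanation is a block, and every connected subset of a block is a block.

*Proof.* The first claim follows from Lemma 1. For the second, let $H$ be a block, and suppose that $Y\subsetneq X\subseteq H$ are connected with $V(Y)=V(X)$. Choose $h\in X\setminus Y$. In a derivation of $H$, replace every leaf $\{h\}$ by $Y$. Since $h\subseteq V(Y)$, all overlaps persist. Thus $H\setminus\{h\}$ is connected and has the same terms as $H$, a contradiction. ∎

Our upper bounds use the following decomposition, modeled on one used by Morris [3] for rectangles.

**Lemma 3.** Let $H$ be a block with at least two atoms, and let $A$ be a connected proper subset with as many terms as possible. Then $|V(H)|/2\le |V(A)|<|V(H)|$, and $H=A\cup N$ for a connected proper subset $N$ of one of two kinds:

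1. $N$ is a single atom;
2. $N=N_1\cup N_2$, where $N_1$ and $N_2$ are connected and neither overlaps $A$.

*Proof.* Write $H=B\cup C$ with $B,C$ overlapping connected proper subsets. One of them has at least half the terms of $H$. This and Definition 3 give the bounds on $|V(A)|$.

Call a connected proper subset of $H$ *useful* if it overlaps $A$ and has a term outside $V(A)$. Some atom of $A$ lies in $B$, say, so $B$ overlaps $A$. Either $B$ is useful, or $V(B)\subseteq V(A)$, in which case $C$ is useful.

Let $N$ be an inclusion-minimal useful set. Then $A\cup N$ is connected and has more terms than $A$, so it equals $H$. If $N$ has at least two atoms, split it into overlapping connected proper subsets $N_1,N_2$. If $N_1$ overlapped $A$, minimality would force $V(N_1)\subseteq V(A)$. Then $N_2$ would be useful, contradicting minimality. The same applies with $N_1$ and $N_2$ exchanged. ∎

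From now on, put
$$\kappa=k-1,\qquad D(X)=|V(X)|-\kappa .$$
A single atom has $D=2$.

**Lemma 4.** In Lemma 3, let $e=|V(H)\setminus V(A)|\ge1$. Then
$$D(H)=D(A)+e,\qquad D(A)\ge D(N),\qquad e\ge D(N)-\kappa .$$
If $N$ is of the second kind, then also $e\ge D(N_1)$ and $e\ge D(N_2)$.

*Proof.* The first two statements follow from the choices of $e$ and $A$. For a single atom, $D(N)-\kappa\le1\le e$. Otherwise each $N_i$ has at most $\kappa$ terms in $V(A)$, so $|V(N_i)|\le e+\kappa$ and $|V(N)|\le e+2\kappa$. ∎

## 4 Bounding Minimal Explanations

Let $t\ge2$ be the integer with $F_t\le\kappa<F_{t+1}$.

### 4.1 Construction

We join two explanations along a set of terms that neither overlaps until it is complete. The larger that set is, the fewer terms the union needs.

**Definition 4 (Port).** A *port of width* $w\ge1$ of a connected set $H$ is a set $P\subsetneq V(H)$ of $\kappa+w$ terms that overlaps no connected proper subset of $H$.

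For example, any $k$ terms of a single atom form a port of width 1.

**Lemma 5 (Gluing).** Let $H_1,H_2$ be connected, and suppose that $P=V(H_1)\cap V(H_2)$ is a port of width $w$ of both. Then $H=H_1\cup H_2$ is a minimal explanation of some atom, and
$$|H|=|H_1|+|H_2|,\qquad D(H)=D(H_1)+D(H_2)-w .$$
Moreover, $H$ has a port of every width $w'$ with $1\le w'\le\min\{\kappa,\ D(H_1)-w,\ D(H_2)-w\}$.

*Proof.* An atom of $H_1$ contained in $P$ would overlap $P$, so it would be all of $H_1$, contrary to $P\ne V(H_1)$. Hence $H_1$ and $H_2$ are disjoint, and both counts follow.

Take an inclusion-minimal connected subset of $H$ containing atoms from both $H_1$ and $H_2$. It splits into overlapping connected sets $X_1\subseteq H_1$ and $X_2\subseteq H_2$. Their common terms lie in $P$, so each $X_i$ overlaps $P$ and equals $H_i$. Therefore every connected proper subset of $H$ lies within $H_1$ or within $H_2$.

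It follows that $H$ is a minimal explanation of any atom within $V(H)$ that meets both $V(H_1)\setminus P$ and $V(H_2)\setminus P$. These two sets have $D(H_1)-w$ and $D(H_2)-w$ terms. For the new port, take $w'$ terms from each of them and $\kappa-w'$ terms from $P$. The result has only $\kappa$ terms in each $V(H_i)$. ∎

**Lemma 6.** For $0\le j\le t$ there is a minimal explanation $B_j$ with $|B_j|=2^j$ and $D(B_j)=F_{j+3}$. It has a port of every width up to $\min\{\kappa,F_{j+1}\}$.

*Proof.* Let $B_0$ be a single atom. For $j<t$ we have $F_{j+1}\le\kappa$, so we can glue two copies of $B_j$ along ports of width $F_{j+1}$. Apply Lemma 5 with the identities $2F_{j+3}-F_{j+1}=F_{j+4}$ and $F_{j+3}-F_{j+1}=F_{j+2}$. ∎

**Lemma 7.** Suppose that $j\le t$ and $F_{j+1}\ge\kappa$, as holds for $j=t$. For every $i\ge1$ there is a minimal explanation with $i2^j$ atoms and $2\kappa+i(F_{j+3}-\kappa)$ terms. It has a port of every width up to $\kappa$.

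*Proof.* Start with $B_j$, and repeatedly glue on a fresh copy of $B_j$ along ports of width $\kappa$. Each step adds $F_{j+3}-\kappa$ terms. This number is at least $F_{j+2}\ge\kappa$, so Lemma 5 supplies the required ports after each step. ∎

### 4.2 Example

Seven cocyclicities can put ten points on a circle. Nevertheless, all eight of the following are needed to derive $\mathsf{cycl}(p,q,u,v)$ from them:

| Hypotheses | Resulting circle |
|---|---|
| $\mathsf{cycl}(a,b,p,q),\ \mathsf{cycl}(a,b,p,r)$ | $a,b,p,q,r$ |
| $\mathsf{cycl}(c,d,p,q),\ \mathsf{cycl}(c,d,p,r)$ | $c,d,p,q,r$ |
| $\mathsf{cycl}(a,b,u,v),\ \mathsf{cycl}(a,b,u,w)$ | $a,b,u,v,w$ |
| $\mathsf{cycl}(c,d,u,v),\ \mathsf{cycl}(c,d,u,w)$ | $c,d,u,v,w$ |

The first two rows form a copy of $B_2$, as do the last two. The copies are glued along the port $\{a,b,c,d\}$. If any hypothesis is removed, each circle derivable from its copy contains only two points of the port.

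### 4.3 Counting terms

To show that the construction is optimal, we interpolate between its values. Let $f:[1,\infty)\to\mathbb R$ be piecewise linear with breakpoints
$$f(2^j)=F_{j+3},\qquad f(3\cdot2^{j-1})=F_{j+3}+F_{j+1}\qquad(j\ge0).$$

| $x$ | 1 | 3/2 | 2 | 3 | 4 | 6 | 8 | 12 | 16 | 24 | 32 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $f(x)$ | 2 | 3 | 3 | 4 | 5 | 7 | 8 | 11 | 13 | 18 | 21 |

The slopes on the two halves of $[2^j,2^{j+1}]$ are $F_{j+1}/2^{j-1}$ and $F_j/2^{j-1}$. Hence $f$ is nondecreasing, strictly increasing on $[2,\infty)$, and concave on each $[2^j,2^{j+1}]$. Checking the breakpoints gives
$$f(2x)=f(x)+f(x/2)\qquad(x\ge2).\tag{1}$$
Since $F_{j+1}/2^j$ is nonincreasing in $j$, the slopes from $x=2$ onward are as follows:

| Interval | $[2,6]$ | $[6,8]$ | $[8,12]$ | $[12,16]$ | $[16,24]$ | $[24,\infty)$ |
|---|---|---|---|---|---|---|
| Slope | 1 | 1/2 | 3/4 | 1/2 | 5/8 | at most 1/2 |

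In particular, $f(a+1)\le f(a)+1$ for every integer $a\ge1$.

**Lemma 8.** For real $a\ge b\ge2$, we have $f(a+b)\le f(a)+f(b/2)$.

*Proof.* For $b\ge8$, equation (1) expresses the claim as the sum of the claims for $(a/2,b/2)$ and $(a/4,b/4)$. By induction on $\lfloor\log_2b\rfloor$, we may assume $b<8$. Put $\Delta=f(a+b)-f(a)$.

If $a\le6$, the slope is 1 on $[b,a]$ and at most 1 on $[2b,a+b]$. So $\Delta\le f(2b)-f(b)=f(b/2)$.

If $a>6$ and $b\le4$, then $\Delta\le3b/4\le\min\{b,3\}=f(b/2)$.

If $a>6$ and $4<b<8$, then $f(b/2)=b/2+1$. Beyond 6, the slope exceeds $1/2$ only on $[8,12]$ and $[16,24]$, and the excess integrates to 1 on each. If $[a,a+b]$ meets both intervals, it contains $[12,16]$. Then at most 4 units of its length lie in them, with excess at most $1/4$. In every case $\Delta\le b/2+1$. ∎

**Lemma 9.** Every block $H$ satisfies $D(H)\ge f(|H|)$.

*Proof.* We induct on $|H|$. A single atom gives equality. Otherwise take $A,N,e$ from Lemmas 3 and 4, and put
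$$a=\max\{|A|,|N|\},\qquad b=|N|,$$
so that $b\le a$ and $|H|\le a+b$. By Lemma 2, the induction hypothesis applies to all connected proper subsets of $H$. Since $D(A)\ge D(N)$, it gives $D(A)\ge f(a)$.

If $b=1$, then $D(H)\ge f(a)+1\ge f(a+1)$. If $b\ge2$, some $N_i$ has at least $b/2$ atoms, so $e\ge D(N_i)\ge f(b/2)$. Lemma 8 then gives $D(H)\ge f(a+b)$. ∎

For large blocks, the inequality $e\ge D(N)-\kappa$ improves this to a linear bound. Put
$$\rho=\frac{F_{t+3}-\kappa}{2^t}=\frac1{\gamma_k},\qquad x_0=3\cdot2^{t-2}.$$
The choice of $t$ gives
$$F_{t+2}+1\le2^t\rho\le2F_{t+1},\tag{2}$$
and in particular $\rho\le1$.

**Lemma 10.**

1. If $x_0\le x\le2x_0$, then $f(x)\ge\kappa+\rho x$.
2. If $2\le x\le x_0$, then $\max\{f(x/2),\ f(x)-\kappa\}\ge\rho x$.

*Proof.* In the first claim, equality holds at $x=2^t$. To the right of this point the slope is $2F_{t+1}/2^t\ge\rho$. To the left it is $4F_{t-1}/2^t\le\rho$, by (2) and $4F_{t-1}\le F_{t+2}+1$. This last inequality is an equality for $t=2$. For $t\ge3$ it follows from $F_{t+2}=3F_{t-1}+2F_{t-2}$ and $2F_{t-2}\ge F_{t-1}$.

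For the second claim, first suppose $x\le2^{t-1}$. If $x=2^j$, then
$$f(x/2)/x=F_{j+2}/2^j\ge F_{t+1}/2^{t-1}\ge\rho .$$
Concavity between consecutive powers of two extends $f(x/2)\ge\rho x$ to the other values of $x$.

Now suppose $x=2^{t-1}(1+\theta)$ with $0\le\theta\le1/2$. Then
$$f(x/2)=F_{t+1}+2\theta F_{t-1},\qquad f(x)=F_{t+2}+2\theta F_t .$$
Expanding gives
$$\frac{1-\theta}2\,f(x/2)+\frac{1+\theta}2\,\bigl(f(x)-\kappa\bigr)=\frac{1+\theta}2\,(F_{t+3}-\kappa)+\theta^2F_{t-2}\ \ge\ \rho x .$$
The maximum is at least this weighted average. ∎

**Lemma 11.** Every block $H$ with $|H|\ge x_0$ satisfies $D(H)\ge\kappa+\rho|H|$.

*Proof.* For $|H|\le2x_0$, use Lemma 9 and Lemma 10(1). For larger $H$ we induct, with $A,N,e,a,b$ as in the proof of Lemma 9. Since $a\ge|H|/2>x_0$ and $D(A)\ge D(N)$, we have $D(A)\ge\kappa+\rho a$. It remains to show that $e\ge\rho b$.

- If $b=1$, then $e\ge1\ge\rho$.
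- If $2\le b\le x_0$, then Lemmas 4 and 9 give $e\ge\max\{f(b/2),f(b)-\kappa\}$, and Lemma 10(2) applies.
- If $b>x_0$, then $e\ge D(N)-\kappa\ge\rho b$ by induction. ∎

### 4.4 Asymptotics

**Theorem 1 (Worst-Case Explanation Size).** Let $k\ge2$ and $F_t\le k-1<F_{t+1}$. For pairwise distinct terms,
$$E_k(k-1+F_{j+3})=2^j\qquad(0\le j\le t),$$
and for every $m\ge k-1+F_{t+3}$,
$$2^t\left\lfloor\frac{m-2k+2}{F_{t+3}-k+1}\right\rfloor\ \le\ E_k(m)\ \le\ 2^t\cdot\frac{m-2k+2}{F_{t+3}-k+1}.$$

*Proof.* Lemmas 6 and 7 give the lower bounds. The first upper bound follows from Lemma 9, since $f(2^j+1)>F_{j+3}$. For the second, Lemma 11 gives $|H|\le(m-2\kappa)/\rho$ when $|H|\ge x_0$. Otherwise $|H|<2^t\le(m-2\kappa)/\rho$. ∎

**Corollary 1 (Lines and Circles).** $E_2(m)=m-2$ for $m\ge3$, and $E_3(m)=\lfloor4(m-4)/3\rfloor$ for $m\ge7$.

*Proof.* Theorem 1 gives the upper bounds for $m\ge6$ and $m\ge10$ respectively. Lemma 9 covers the remaining values, because $f(c)=c+1$ for integers $c\le6$.

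Gluing on a single atom along ports of width 1 adds one atom and one term, and leaves a port of width 1. For $k=2$, do this repeatedly, starting from one atom. For $k=3$, Lemma 7 with $j=2$ gives $4i$ atoms on $3i+4$ terms, and we glue on at most two more atoms. ∎

**Corollary 2.** Let $\varphi$ be the golden ratio and $\alpha=\log_\varphi2=1.440\ldots$. For all $k\ge2$ and $d\ge1$,
$$E_k(k+d)=\Theta\bigl(d\cdot\min\{d,k\}^{\alpha-1}\bigr),$$
with absolute implied constants.

*Proof.* We have $2^j=\Theta(F_{j+3}^\alpha)$ and $2\kappa<F_{t+3}=O(k)$. If $d+1\le F_{t+3}$, then $d=O(k)$, and the first part of Theorem 1 gives $\Theta(d^\alpha)$ by monotonicity. Otherwise $m-2\kappa=\Theta(d)$ for $m=k+d$, and the second part gives $\Theta(k^\alpha d/k)$. ∎

### 4.5 Producing explanations

The bound of Theorem 1 can be met in polynomial time: consider each hypothesis in turn, and delete it if the query remains entailed. We now show that Explain does not meet it.

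The decision procedure of [6] stores sets of terms. It merges each new set with all active sets that overlap it, and then repeats with the result. Suppose that Explain must prove a set $T$ from a merge of $S_1$ and $S_2$. If $T$ lies in one $S_i$, it recurses there. Otherwise it asks each $S_i$ for a proof of
$$(S_1\cap S_2)\cup(S_i\cap T).$$
The intersection may have more than $k$ terms, and all of them are then explained.

*Example.* For $k=2$, assert $abx,\ bcy,\ caz,\ xyw,\ xzw,\ abc$ in this order, and query $abw$. The last merge joins $\{a,b,c,x,y,z\}$ and $\{x,y,z,w\}$. Explain requests $\{a,b,x,y,z\}$ from the first and all of the second, so it cites all six hypotheses. The four hypotheses $abx,\ bcy,\ abc,\ xyw$ suffice.

The excess can be polynomial. The pseudocode of [6] does not specify the order of simultaneous matches. We follow its worked example, in which the new set absorbs its matches from oldest to newest.

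**Proposition 1.** For $k=2$, this merge order, and infinitely many $m$, there is an instance over $m$ distinct terms on which Explain cites $\Omega(m^{3/2})$ hypotheses although nine suffice.

*Proof.* Let $q\ge3$ be prime and $J=q^2$. Let $\ell_1,\dots,\ell_J$ be the nonvertical lines of the plane $\mathbb F_q^2$, and put $\ell_{J+1}=\emptyset$. The terms are the points of this plane, together with $o,x,y$, the terms $x_i,y_i$ for $i\in\mathbb F_q$, and $p_0,\dots,p_J$. Thus $m=2q^2+2q+4$.

| Set | Base pair | Other terms |
|---|---|---|
| $X$ | $o,x$ | all $x_i$ |
| $Y$ | $o,y$ | all $y_i$ |
| $K_i$ for $i\in\mathbb F_q$ | $x_i,y_i$ | $\{i\}\times\mathbb F_q$ |
| $L_j$ for $j=1,\dots,J$ | $p_{j-1},p_j$ | $\ell_j\setminus\ell_{j+1}$ |

For each set in turn, assert the atoms formed by its base pair and one of its other terms. Any two of the sets share at most one term, so they stay separate.

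Now assert $\{o,x,y\}$. It absorbs $X$ and $Y$, and then all the $K_i$, giving a set $U_0$. In the next round all the $L_j$ match, giving the merges $U_j=U_{j-1}\cup L_j$. Query $\{o,x,p_J\}$.

Suppose that Explain reaches $U_j$, where $j\ge2$, with a request containing $o$ and $p_j$. Neither child contains the request, and the children intersect in $L_j\setminus\{p_j\}$. So Explain requests all of $L_j$, and passes a request containing $o$ and $p_{j-1}$ to $U_{j-1}$. Each plane point of $L_j$ occurs in only one of the atoms of $L_j$, so all these atoms are cited. By induction, at least $(q^2-1)(q-1)$ hypotheses are cited.

For a short explanation, choose two plane points of $L_J$. For each such point $g$, with first coordinate $i$, take $\{o,x,x_i\}$, $\{o,y,y_i\}$, $\{x_i,y_i,g\}$ and $\{p_{J-1},p_J,g\}$. These eight atoms and $\{o,x,y\}$ explain the query. ∎

### 4.6 Terms that might coincide

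Selsam and Han also allow a partition of the terms in which only terms from different classes are known to be distinct. In this subsection, two sets *overlap* if their intersection meets at least $k$ classes. We take the condition in Lemma 1 as the definition of *explains*. This describes the proofs available to their extended procedure, which does not split on possible equalities.

In a connected set with at least two atoms, every atom meets at least $k$ classes, by induction on the derivation. So subsets that share an atom still overlap, and the proofs of Lemmas 2 and 3 are unchanged.

**Theorem 2 (Partial Distinctness).** Fix $k\ge2$, and let $9\le s\le m/k$. Over all partitions with classes of size at most $s$, the largest minimal explanation in this sense with at most $m$ terms has size $\Theta_k(ms^{k-1})$. For $s=9$ and $m=9k$, it has size at least $2^k$.

*Proof of the upper bound.* Call a set of $k$ terms *rainbow* if it meets $k$ classes. In a block with at least two atoms, every atom is the union of two rainbow sets. Choose two, and regard the atom as an edge between them.

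This graph is a forest. Indeed, the atoms of a cycle would remain connected, with the same terms, after one was deleted, contrary to Lemma 2. So such a block has fewer atoms than there are rainbow sets inside its atoms. In particular, every block with $v$ terms has at most $v^k$ atoms.

Put $\lambda=2(k-1)s$ and $C=2(4\lambda)^{k-1}$. We show by induction that a block $H$ with $v\ge2\lambda$ terms satisfies $|H|\le C(v-\lambda)$. For $v\le4\lambda$, this follows from $|H|\le v^k$.

For $v>4\lambda$, take $A,N$ from Lemma 3, and put $e=v-|V(A)|$. By induction $|A|\le C(v-e-\lambda)$, so it suffices to show that $|N|\le Ce$. This is clear for a single atom. Otherwise each $N_i$ has at most $(k-1)s$ terms in $V(A)$, so $|V(N)|\le e+\lambda$.

- If $|V(N)|\ge2\lambda$, induction gives $|N|\le Ce$.
- If $|V(N)|<2\lambda$, note that every rainbow set inside an atom of $N$ has a term outside $V(A)$. Hence $|N|\le e(2\lambda)^{k-1}\le Ce$.

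Blocks with $v<2\lambda$ terms have at most $v^k\le Cv$ atoms. So every minimal explanation has at most $Cm=O_k(ms^{k-1})$ atoms. ∎

*Proof of the lower bound.* We raise the overlap threshold one step at a time. Suppose that $H$ is connected for threshold $j$, has at least two atoms, and uses exactly $j$ classes. Suppose also that it has *terminals* $a,b$ in one class, meaning that no connected proper subset of $H$ contains both terms. Let $W$ consist of one term from each of its other $j-1$ classes.

For $n\ge2$, introduce new terms $y_0,\dots,y_n$, and $z_i,p_i,q_i$ for $1\le i\le n$. Let $H'$ be the union of $n$ *layers*, where layer $i$ has the following atoms:

| Kind | Atoms |
|---|---|
| Copies | $h\cup\{z_i\}$ for $h\in H$ |
| Pendants | $W\cup\{a,z_i,p_i\}$ and $W\cup\{b,z_i,q_i\}$ |
| Links | $W\cup\{p_i,q_i,y_{i-1}\}$ and $W\cup\{p_i,q_i,y_i\}$ |

In an *ordinary* step, we put every $p_i$ in the class of $a$, and all other new terms in one new class. In a *final* step, each new term gets its own class. We claim that in both cases $H'$ is connected for threshold $j+1$ and has terminals $y_0,y_n$.

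The copies in layer $i$ are connected, because $z_i$ adds a class to every overlap. They absorb the pendants, and the result absorbs the links through $W\cup\{p_i,q_i\}$. Consecutive layers share $V(H)$ and one $y_i$, so $H'$ is connected.

Now delete an atom from layer $i$. It suffices to divide the remaining atoms into pairwise nonoverlapping parts, none containing both $y_0$ and $y_n$, since each connected subset then lies in one part. If a link was deleted, cut the sequence of layers at that link. The two sides share only terms of $V(H)$, which lie in $j$ classes.

Otherwise, take as parts the earlier layers, the later layers, and the two links of layer $i$. Divide the rest of layer $i$ into *groups* as follows.

- If a pendant was deleted, use a single group.
- If $h\cup\{z_i\}$ was deleted, group the copies according to the maximal connected subsets of $H\setminus\{h\}$. Add the first pendant to the group containing $W\cup\{a\}$, and the second to the group containing $W\cup\{b\}$. A pendant with no such group forms its own.

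No group contains both $p_i$ and $q_i$. In the second case this is because $a,b$ are terminals. The possible intersections between parts are:

| Two parts | Shared terms |
|---|---|
| two groups | $z_i$, and terms of $V(H)$ in at most $j-1$ classes |
| a group and the links | at most $W$ and one of $p_i,q_i$ |
| the links and the earlier or later layers | at most $W$ and one of $y_{i-1},y_i$ |
| any other pair | terms of $V(H)$ only |

Each meets at most $j$ classes. Since $n\ge2$, no part contains both $y_0$ and $y_n$. This proves the claim.

Let $r=\lfloor(s-1)/4\rfloor\ge2$. Start at threshold 1 with a path of $r$ atoms in one class, whose endpoints are terminals. Apply $k-2$ ordinary steps with $n=r$. Each class is created with at most $3r+1$ terms and later receives at most $r$ more. So we have at least $r^{k-1}$ atoms, over $k-1$ classes of size at most $s$.

Apply a final step with
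$$n=\left\lfloor\frac{m-(k-1)s-1}4\right\rfloor .$$
Since $m\ge ks$, we have $n\ge2$ and $n=\Omega(m/k)$. The result has at most $m$ terms and at least $nr^{k-1}$ atoms. It is a minimal explanation of any atom over its terms that contains both terminals. For $s=9$ and $m=9k$, we have $n=r=2$. ∎

For comparison, a minimal explanation over $9k$ pairwise distinct terms has only $O(k^{1.441})$ atoms, by Corollary 2.

## 5 Related Work

The definition of $k$-equivalence, the set-merging procedure behind Lemma 1, and the extension to partitions are due to Selsam and Han [6]. They analyze running time in the number of hypotheses and do not bound explanation size in the number of terms. Their Explain builds on Nieuwenhuis and Oliveras [4], whose explanations for pure equality are paths. Merging sets with large intersections also appears in Knuth's construction of matroids [2]. For congruence closure, Fellner, Fontaine and Woltzenlogel Paleo [1] show that finding a *smallest* conflict set is NP-hard.

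The closest extremal results that we know concern two-neighbor bootstrap percolation. Morris [3] shows that the largest minimal percolating sets in the grid $[n]^d$ have size $\Theta_d(n^d)$, and Riedl [5] treats the hypercube. Morris's upper bound examines a largest internally spanned proper rectangle and splits the remainder into two pieces that cannot merge with it. Lemma 3 follows the same pattern. Our ports play the role of his avoided corners, and the layers of Section 4.6 parallel his induction on dimension. The grid bounds do not transfer to distinct terms, where explanations have linear size. We know of no earlier form of the Fibonacci construction or of its matching upper bound.
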